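# Sampled pruning can miss equilibrium: Lower bounds for the blueprint algorithm of Libratus

Claude

*Autonomous unpublished manuscript*

**Libratus computed its blueprint strategy with a regret-minimization algorithm that usually skips actions of very negative regret. We show that this algorithm can fail to converge in two-player zero-sum games, for every exploration floor strictly between 0 and 1. When each player acts at most once, we determine the asymptotic worst case exactly. Under the published settings it is 49/102 of the payoff range, and games with two actions per player come arbitrarily close with probability bounded away from zero. In this class, pruning early or reweighting the output restores convergence. Neither remedy is enough when a player acts twice. If pruning starts at a fixed iteration, then with positive probability the algorithm is trapped forever in a slightly perturbed rock-paper-scissors game, with one player throwing Rock about 23% of the time at the published floor.**

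Large imperfect-information games are commonly solved by counterfactual regret minimization (CFR) (*1*) and its Monte Carlo form, MCCFR (*2*). Much of the running time goes to actions that have already performed badly, so it is tempting to skip them.

Brown and Sandholm did this in Libratus, the first program to defeat top professionals in heads-up no-limit poker (*3*). Its blueprint algorithm explores actions of very negative regret only occasionally, which gave a threefold speedup. A floor of 2% on the exploration probability is meant to reveal when a neglected action has become good. Related rules appear in Baby Tartanian8 and Pluribus (*4*, *5*).

Existing guarantees do not cover this rule. Regret-based pruning and best-response pruning compensate for the iterations they skip (*6*, *7*), and the general theory of sampled CFR requires unbiased estimates (*8*). Brown and Sandholm noted that their sampled rule had no convergence guarantee, and we know of no later proof or counterexample. In this paper we give two counterexamples. Both concern ordinary self-play from zero regrets, in small fixed games with perfect recall and no abstraction.

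## Sampled pruning in Libratus

We study Algorithm 1 in the supplement of (*3*). Each of its $T$ iterations consists of a traversal for Player 1 (P1) followed by one for Player 2 (P2). Moves of chance and of the opponent are sampled. The traverser evaluates her own actions and updates a regret $R$ for each. Actions are played in proportion to positive regret (*9*), or uniformly if no regret is positive.

Pruning begins after iteration $T_0$. It has parameters $C<0<K$ and a floor $\lambda\in(0,1)$. Let $p$ be the product of the exploration probabilities on the path so far. An action with $R<C$ is explored with probability

$$\min\left\{1,\ \max\left\{\frac{\lambda}{p},\ \frac{K}{K+C-R}\right\}\right\}.$$

If it is skipped, neither its regret nor anything below it is updated. The output is obtained by normalizing counts of the sampled opponent actions, each counted with weight $1/p$. The regrets receive no such weight. Libratus used $\lambda=0.02$ and $T_0=T/2$.

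The exploitability of a strategy is the amount by which its payoff against a best response falls short of the value of the game. Pruning can keep it from vanishing in two ways:

(i) Evidence against an action is recorded at full speed before $T_0$, but later evidence in its favor is recorded at speed $\lambda$.

(ii) A decision point learns at one speed while the action leading to it is in use, and at another while that action is pruned.

The next two sections treat these effects in turn. Proofs are in the supplementary material.

## Late pruning: The exact worst case when each player acts once

Call a finite two-player zero-sum game a *one-move game* if each player acts at most once on every path. Such a game may have any number of private cards and actions.

Table 1 gives an example. While P1 plays Safe, P2 is indifferent, so sampling noise determines her strategy. Suppose that she plays Off before $T_0$ and On afterward. Risky first builds up a large negative regret and then becomes much the better action. Its regret recovers too slowly for P1 to use it, so nothing pushes P2 back.

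**Table 1. A game in which late pruning fails.** Payoffs are to P1. P2 moves first, unseen by P1. The sign $\xi=\pm1$ is a fair coin hidden from both players, and $\gamma=\min\{\alpha,1-\alpha\}$.

| | Off | On |
|---|---|---|
| Safe | $\alpha$ | $\alpha-\gamma\xi$ |
| Risky | $0$ | $1$ |

This family is the worst possible among one-move games.

**Theorem 1.** *Fix $\lambda\in(0,1)$ and $C<0<K$, and let $T_0/T\to\beta\in[0,1)$. Define*

$$e^*=\frac{\beta(1-\beta)(1-\lambda)}{\beta+\lambda(1-\beta)}.$$

*(a) In every one-move game with payoffs in $[0,1]$, and for every $\eta>0$, the probability that either output strategy has exploitability above $e^*+\eta$ tends to zero. If the counts collected after $T_0$ are multiplied by $\lambda$, the expected exploitability is $O(T^{-1/6})$.*

*(b) If $\beta>0$, then for every $\eta>0$ there are $\alpha\in(0,1)$ and $c>0$ with the following property. In the game of Table 1, for all large $T$, P2's output has exploitability at least $e^*-\eta$ with probability at least $c$.*

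With the published settings, $e^*=49/102\approx0.48$. For comparison, averaging an exact equilibrium with an arbitrary strategy costs at most $0.5$. In the worst case, therefore, the 2% floor gives almost no protection during the second half of the run.

## Early pruning: A stable cycle in rock-paper-scissors

By Theorem 1, the algorithm converges in one-move games if $T_0=o(T)$. This suggests that the long unpruned stage is the only problem. We now show that a second move creates a different one.

Define a game $\Gamma_\varepsilon$ as follows. P2 secretly chooses Rock, Paper, or Scissors. P1 first decides whether to throw Rock and, if not, chooses between Paper and Scissors. A hidden chance move at the root determines the payoff rule:

- With probability $1-\varepsilon$ the deal is *ordinary*. The winner receives 1. On a tie, P1 pays $3\varepsilon$ for Rock and $2\varepsilon$ otherwise.
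- With probability $\varepsilon$ the deal is a *side bet*. A player, a throw, and a sign are drawn uniformly. That player receives $\pm1$, according to the sign, if she makes that throw. Nothing else is paid.

Side bets have mean zero. For small $\varepsilon$, the unique equilibrium makes each throw with probability $1/3+O(\varepsilon)$.

**Theorem 2.** *Fix $\lambda\in(0,1)$, $C<0<K$, and $\eta>0$. For all sufficiently small $\varepsilon>0$ and every fixed $T_0\ge0$, the following holds with positive probability in an infinite run on $\Gamma_\varepsilon$. For all large $T$, P2's output is within $\eta$ of*

$$(\text{Rock},\text{Paper},\text{Scissors})=\frac{(4+6\lambda,\ 7+3\lambda,\ 7+3\lambda)}{18+12\lambda},$$

*and its exploitability is at least $\dfrac{1-\lambda}{6+4\lambda}-\eta$.*

For $\lambda=0.02$, these probabilities are about 22.6%, 38.7%, and 38.7%. Always throwing Scissors wins about 16% of the stake per game.

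The cause is a ratchet. P1 cycles through Rock, Scissors, and Paper. Her second decision moves from Scissors to Paper while it is in use and learning at full speed. It moves back while she is throwing Rock, when it learns at speed $\lambda$. The return trip thus needs $1/\lambda$ times as much evidence. After each cycle the stored regrets are nearly where they began, while the true advantage of Scissors has grown. The main work of the proof is to show that this cycle is attracting, so that it survives sampling noise forever.

The closest earlier counterexample is due to Kovařík and Lisý (*10*). They showed that minimizing regret at each node of a simultaneous-move tree search need not give an equilibrium, using learners built for that purpose. Here the learner is given and only the game is chosen. The current strategy of CFR is known to diverge in rock-paper-scissors (*11*), but its average converges, whereas Theorem 2 concerns the average. Recent analyses treat biased coverage of chance outcomes (*12*) and alternating predictive regret matching (*13*). They do not treat the skipping of a player's own actions.

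## Conclusions

The sampled pruning of Libratus has no general convergence guarantee, under either the published schedule or a fixed starting time, and no floor below 1 supplies one. Dividing each regret increment by its chained exploration probability would restore the unbiasedness required in (*8*).

The results have limits. The failure probabilities are positive but may be small, and we make no claim about the blueprint actually computed for poker. Pluribus uses a different rule, which we do not analyze. For games with several moves, the exact worst case remains open, as does the case in which $T_0\to\infty$ with $T_0=o(T)$.

## References and notes

1. M. Zinkevich, M. Johanson, M. Bowling, C. Piccione, Regret minimization in games with incomplete information. *NIPS* (2007).
2. M. Lanctot, K. Waugh, M. Zinkevich, M. Bowling, Monte Carlo sampling for regret minimization in extensive games. *NIPS* (2009).
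3. N. Brown, T. Sandholm, Superhuman AI for heads-up no-limit poker: Libratus beats top professionals. *Science*, 10.1126/science.aao1733 (2017).
4. N. Brown, T. Sandholm, *IJCAI* (2016), pp. 4238–4239.
5. N. Brown, T. Sandholm, Superhuman AI for multiplayer poker. *Science* **365**, 885–890 (2019).
6. N. Brown, T. Sandholm, Regret-based pruning in extensive-form games. *NIPS* (2015).
7. N. Brown, T. Sandholm, Reduced space and faster convergence in imperfect-information games via pruning. *ICML* (2017).
8. R. Gibson, M. Lanctot, N. Burch, D. Szafron, M. Bowling, Generalized sampling and variance in counterfactual regret minimization. *AAAI* (2012).
9. S. Hart, A. Mas-Colell, *Econometrica* **68**, 1127–1150 (2000).
10. V. Kovařík, V. Lisý, Analysis of Hannan consistent selection for Monte Carlo tree search in simultaneous move games. arXiv:1804.09045.
11. C.-W. Lee, C. Kroer, H. Luo, Last-iterate convergence in extensive-form games. arXiv:2106.14326.
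12. J. Guo, L. Ye, CFR without unbiasedness: Debit-budgeted public feedback. arXiv:2608.14761.
13. A. D. Nguyen, I. Anagnostides, B. H. Zhang, T. Sandholm, On the convergence of alternating regret matching algorithms. arXiv:2611.02521.
14. N. Burch, M. Moravčík, M. Schmid, Revisiting CFR+ and alternating updates. *J. Artif. Intell. Res.* **64**, 429–443 (2019).
15. The proof of Theorem 2 draws on several known ideas. Return maps for best-response cycles go back to L. S. Shapley, Some topics in two-person games (1964), and were studied in zero-sum games by G. Ostrovski and S. van Strien, *Regul. Chaotic Dyn.* **16** (2011). Tie payoffs were used to perturb rock-paper-scissors by Y. Sato, E. Akiyama, and J. D. Farmer, *PNAS* **99** (2002). Trapping a random process near an attainable attractor is standard; see M. Benaïm, Dynamics of stochastic approximation algorithms (1999).

# Supplementary material

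## Notation and background

Write $R(I,a)$ for the stored regret of action $a$ at information set (infoset) $I$. Let $r(I,a)$ be its expected increment in an unpruned traversal, given the current strategies.

Let $w(I,a)$ be the product of the exploration probabilities of the player's own actions up to and including $a$. Only actions of probability zero are skipped, so pruning does not alter sampled values. The expected increment is therefore $w(I,a)r(I,a)$. Put $W=K(1/\lambda-1)-C$. After $T_0$, we have $\lambda\le w\le1$ and

$$w=\begin{cases}1&\text{if all regrets on the path are nonnegative,}\\ \lambda&\text{if some regret on the path is at most }-W.\end{cases}\tag{S1}$$

The *norm* of an infoset is $N=\|R_+\|_2$. Consider an update $R'=R+\Delta$. Since $\langle R_+,\Delta\rangle=0$,

$$N'^2-N^2=\sum_a\left[(R'_a)_+^2-(R_a)_+^2-2(R_a)_+\Delta_a\right].\tag{S2}$$

Each bracket lies between $\big((R'_a)_+-(R_a)_+\big)^2$ and $\Delta_a^2$. This gives the familiar facts that $N$ never decreases and that $N=O(\sqrt T)$.

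Alternating traversals need separate care (*14*). The next lemma provides it.

**Lemma 1.** *In a one-move game, the strategies at each infoset satisfy $\sum_{t\le T}\|\sigma^{t+1}-\sigma^t\|_1=O(\sqrt T)$ on every run.*

*Proof.* The first nonzero update has finitely many possible values, each with coordinate sum zero. From then on, $N$ is bounded below by a positive constant.

Let $d$ be the least difference between distinct payoffs. Call an action *large* in an update if $R_a>0$ and $|\Delta_a|\ge d/2$. Its bracket in (S2) is at least $|\Delta_a|\min\{|\Delta_a|,R_a\}$. Hence both $\sigma_a$ and any decrease in $(R_a)_+$ are $O(N'^2-N^2)$.

All other actions with $R_a>0$ have the same sampled value $v_a$. Their increment is therefore

$$\sum_{b\text{ large}}\sigma_b(v_a-v_b)=O(N'^2-N^2).$$

With $S=\|R_+\|_1$, it follows that

$$\|\sigma'-\sigma\|_1\le\frac{2\|R'_+-R_+\|_1}{N'}\le\frac{2(S'-S)}{N'}+O(N'-N).$$

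Since $S=O(N)$, summation by parts bounds the total of the first term by $O\big(1+\sum(N'-N)/N'\big)$. Both totals are $O(\sqrt T)$. □

## Proof of Theorem 1

### Upper bound

Fix an infoset and an action, and write $R_t,r_t,w_t$ for their values just before the traversal in iteration $t$. Put $h=T^{1/6}$, and take $T$ large enough that $h\ge W$. If $F'$ is $(1/h)$-Lipschitz, Taylor's theorem gives

$$\mathbb E[F(R_{t+1})-F(R_t)\mid\text{past}]=w_tr_tF'(R_t)+O(1/h).\tag{S3}$$

We first bound $Z=\sum_t|r_t|\mathbf 1\{|R_t|\le h\}$. Define $\psi$ by $\psi(0)=0$ and $\psi'(R)=\min\{1,(2-|R|/h)_+\}$, so that $|\psi|\le2h$. Let $\chi_t$ be $hr_t$ clipped to $[-1,1]$. Then $\chi_tr_t\ge(|r_t|-1/h)_+$.

The quantity $r_t$ is a Lipschitz function of the strategies. By Lemma 1, $\chi_t$ has total variation $O(h\sqrt T)$. Summation by parts gives

$$\sum_t\chi_t\big(\psi(R_{t+1})-\psi(R_t)\big)=O(h^2\sqrt T).$$

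Taking expectations and using (S3) with $w_t\ge\lambda$, we obtain

$$\mathbb EZ=O(h^2\sqrt T+T/h)=O(T^{5/6}).$$

Next let $f(0)=0$, and let $f'$ equal $1$ below $-h$, equal $\lambda$ above $0$, and be linear in between. By (S1), $w_tf'(R_t)=\lambda$ whenever $t>T_0$ and $|R_t|>h$. Thus, up to martingales with bounded increments,

$$\sum_{t\le T_0}r_t=R_{T_0+1},\qquad \lambda\sum_{t>T_0}r_t=f(R_{T+1})-f(R_{T_0+1})+O(Z+T/h).$$

We have $|f(R)-R|\le h+R_+$ and $(R_t)_+=O(\sqrt T)$. Let $\omega_t=1$ for $t\le T_0$ and $\omega_t=\lambda$ afterward. Adding the two identities gives

$$\mathbb E\Big(\sum_t\omega_tr_t\Big)_+=O(T^{5/6}).\tag{S4}$$

In a one-move game, regret against a fixed strategy is a sum, over infosets, of convex combinations of action regrets. So (S4) bounds each player's $\omega$-weighted regret. P2's regret is measured after P1's update, but by Lemma 1 this changes it by only $O(\sqrt T)$. When the two regrets are added, the realized payoffs cancel. Hence the $\omega$-weighted average strategies have expected exploitability $O(T^{-1/6})$.

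Each action count has bounded increments, with conditional mean $\sigma(I,a)$ times a constant depending only on $I$. Normalized counts, weighted or not, are therefore within $O(T^{-1/2})$ of the corresponding averages in expectation. This proves the second claim of (a).

For the first claim, let $y^-$ and $y^+$ be a player's average strategies before and after $T_0$. Her plain average $\bar y$ and weighted average $\tilde y$ satisfy

$$\bar y=\tilde y+(e^*+o(1))(y^+-y^-),$$

because $\beta/(\beta+\lambda(1-\beta))-\beta=e^*$. (If $T_0=0$, the two averages coincide.) Payoffs are linear in her strategy and lie in $[0,1]$. The last term thus adds at most $e^*+o(1)$ to exploitability. □

### Lower bound

The game in Table 1 has value $\alpha$. Put

$$\alpha^*=\frac{\lambda(1-\beta)}{\beta+\lambda(1-\beta)},$$

so that $1-\beta-\alpha^*=e^*$. Choose $\alpha\in(\alpha^*,1)$ and a small $\delta\in(0,\min\{\beta,1-\beta\})$ such that

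$$\alpha-\alpha^*+\delta<\eta,\qquad \lambda(1-\alpha)(1-\beta)<\alpha\beta-2\delta.\tag{S5}$$

Let $x_t$ and $y_t$ be the probabilities of Risky and On at the start of iteration $t$.

We first analyze a modified law. In P2's traversals only, give $\xi$ mean $m_t=-L/\sqrt T$ up to $T_0$, and mean $m_t=L'/\sqrt T$ afterward. By Doob's inequality, with probability at least $1/2$ the martingale parts of all regrets and counts stay $O(\sqrt T)$, with a constant independent of $L$ and $L'$. We work on that event.

*Before pruning.* Let $D=R(\text{On})-R(\text{Off})$. Its expected increment is

$$-x_{t+1}+(1-x_{t+1})\gamma m_t\le-\gamma L/\sqrt T.$$

Since $R(\text{Off})\le O(\sqrt T)$, a large constant $L$ ensures that $y_t=0$ for $\delta T\le t\le T_0$. The difference $R(\text{Risky})-R(\text{Safe})$ has expected increment $y_t-\alpha$. At time $T_0$, therefore,

$$R(\text{Risky})\le(\delta-\alpha\beta)T+o(T).$$

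The expected increment of $R(\text{Safe})$ is $x_t(\alpha-y_t)$, and that of $R(\text{Off})$ is at least $x_{t+1}y_t$. Both regrets are at most $O(\sqrt T)$. Adding them and applying Lemma 1 gives $\sum_{t\le T_0}x_t=O(\sqrt T)$. Hence $D\ge-O((L+1)\sqrt T)$ at time $T_0$.

*After pruning begins.* While $R(\text{Risky})\le-W$, its expected increment is at most $\lambda(1-\alpha)$. By (S5), it stays below $-W$ until the end, so $x_t=0$.

The expected increment of $D$ is then at least $\lambda\gamma L'/\sqrt T$. Since $R(\text{On})\le O(\sqrt T)$, a large constant $L'$ ensures that $y_t=1$ for $t\ge T_0+\delta T$. The output plays On with probability at least $1-\beta-\delta-o(1)$. Against it, Risky exceeds the game value by at least $e^*-\eta$.

*Removing the modification.* The likelihood ratio is $\prod_t(1+m_t\xi_t)$. Under the true law its second moment is $\prod_t(1+m_t^2)\le\exp(L^2+L'^2)$. By the Cauchy–Schwarz inequality, the event above has true probability at least $\frac14\exp(-L^2-L'^2)$. □

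## Proof of Theorem 2

Number the throws Rock $=0$, Paper $=1$, and Scissors $=2$. P1 has infoset $A$ with actions $\{0,*\}$ and, after $*$, infoset $B$ with actions $\{1,2\}$. P2 has infoset $Q$. Write $\nu=(N_A,N_B,N_Q)$.

Constants in $O(\varepsilon)$ and $O(\varepsilon^2)$ may depend on $\lambda$. We construct a trap for the limiting dynamics and then transfer it to the algorithm (*15*).

### The limiting dynamics

When regrets are large, (S1) leads to the equations

$$\dot R(I,a)=\begin{cases}r(I,a)/\lambda&\text{if all regrets on the path are positive,}\\ r(I,a)&\text{if one of them is negative.}\end{cases}\tag{S6}$$

Here $r$ is computed from ordinary deals. All positive regrets at an infoset fall under the same case, so (S6) conserves the three norms.

Call $B$ *dormant* when $R(A,*)<0$. Define

$$g(I,a)=\lambda N_I-\min\{R(I,a),\lambda R(I,a)\},$$

except that $g(B,i)=N_B-R(B,i)$ while $B$ is dormant. In every case $\dot g=-r$.

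The *gap* $d_i$ of a player's throw $i$ is the sum of $g$ over the actions leading to it. A throw made with probability one has gap zero. If $u_i$ is the payoff of throw $i$ and $\bar u$ is the player's current payoff, then

$$\dot d_i=\bar u-u_i.\tag{S7}$$

There is one exception. When $B$ wakes, P1's gap $d_i$, for $i=1,2$, drops by $(1-\lambda)(N_B-R(B,i)_+)$. When $B$ becomes dormant, it rises by the same expression.

We seek paths that follow the six phases in Table S1. In each phase the *leader* keeps one throw. The *chaser* first makes the losing throw (the *wait*) and then moves gradually to the winning throw (the *switch*). We compute with this pattern imposed and verify it afterward.

**Table S1. The cycle.** The number $t_k$ is the chaser's payoff for tying with the leader. Indices are taken modulo 6.

| Phase $k$ | Throws (P1, P2) | Switch | Infoset | $t_k$ |
|---|---|---|---|---|
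| 0 | (0, 1) | P1: 0 → 2 | $A$ | $-2\varepsilon$ |
| 1 | (2, 1) | P2: 1 → 0 | $Q$ | $2\varepsilon$ |
| 2 | (2, 0) | P1: 2 → 1 | $B$ | $-3\varepsilon$ |
| 3 | (1, 0) | P2: 0 → 2 | $Q$ | $2\varepsilon$ |
| 4 | (1, 2) | P1: 1 → 0 | $A$ | $-2\varepsilon$ |
| 5 | (0, 2) | P2: 2 → 1 | $Q$ | $3\varepsilon$ |

Infoset $B$ becomes dormant at the end of switch 4 and wakes at the start of switch 0. Let $s'$ be $R(B,2)$ at the first of these moments, and let $s$ be $R(B,1)$ at the second. We will arrange that $s'<0<s$, with both of order $\varepsilon$. Thus $B$ is pure when it becomes dormant, but wakes just before finishing its move from Paper to Scissors.

### Reduction to an affine map

Consider a switch, at an infoset of norm $N$, in which only the old and new throws are played. It starts when the new throw has gap $\lambda N$. The new action's regret rises from $0$ to $N$ at speed $2\sigma(\text{old})/\lambda$. The old action's regret falls from $N$ to $0$ at speed $2\sigma(\text{new})/\lambda$. So each throw is played for a total time of $\lambda N/2$.

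By (S7), both players' gaps at the end are the same as if the chaser had switched instantly at the midpoint. In that *instantaneous model*, the midpoint is exactly the moment when the new throw's gap reaches zero.

Switch 0 also fits this description, up to $O(s^2)$. During the preceding wait,

$$R(A,*)=\lambda N_A-d_2+N_B-R(B,2)$$

increases at speed at least $1-2\varepsilon$. When $R(B,1)=s$, we have $N_B-R(B,2)=O(s^2)$. The start of the switch is therefore shifted by $O(s^2)$, and $d_2$ jumps by $O(s^2)$. Paper then has probability $O(s)$ for a time $O(s)$.

At the start of a phase in the instantaneous model, let $z=(a,b,c)$, where:

- $a$ is the gap of the chaser's winning throw;
- $b$ is the gap of the chaser's tying throw;
- $c$ is the gap of the leader's tying throw.

The throw that the leader has just abandoned has gap zero. By (S7), phase $k$ lasts for time $\tau_k=a/2$, and the next state is

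$$a'=c+(1-t_{k-1})\frac a2,\qquad b'=a,\qquad c'=b-(1+t_k)\frac a2+j_k.\tag{S8}$$

The jumps are $j_0=-(1-\lambda)(N_B-s)$ and $j_4=(1-\lambda)N_B$, with $j_k=0$ otherwise.

While $B$ is dormant, $d_1-d_2=R(B,2)-R(B,1)$. Evaluate this at time $\lambda N_A/2$ before the instantaneous switch 0, and at time $\lambda N_A/2$ after the instantaneous switch 4. This gives

$$\begin{aligned}N_B-s&=2\tau_5-(1-2\varepsilon)\tau_0-(1+2\varepsilon)\lambda N_A/2,\\ N_B-s'&=2\tau_0-(1+2\varepsilon)\tau_5-(1-2\varepsilon)\lambda N_A/2,\end{aligned}\tag{S9}$$

where the first line omits an $O(s^2)$ term.

Apply (S8) to phases $1,\dots,5,0$, with $s$ given by (S9). The result is a map $z\mapsto F_\varepsilon(z,\nu)$ that is linear in $(z,\nu)$. If the pattern is valid and $0<s=O(\varepsilon)$, it agrees with the true return map up to $O(\varepsilon^2)$.

### Stability

The derivative of $F_\varepsilon$ in $z$ is $\Lambda M^6+O(\varepsilon)$, where

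$$M(a,b,c)=(c+a/2,\ a,\ b-a/2),\qquad\Lambda=\operatorname{diag}(1,1,\lambda).$$

The factor $\Lambda$ comes from the dependence of $j_0$ on $s$.

**Lemma 2.** *The spectral radius of $\Lambda M^6$ is less than 1.*

*Proof.* Substitution shows that $M$ preserves the positive definite form $a^2-ab+b^2+c^2$. The map $\Lambda$ strictly decreases this form unless $c=0$. The same holds for its Hermitian extension. So no eigenvalue has modulus above 1, and an eigenvector with eigenvalue of modulus 1 must be an eigenvector of $M^6$ with $c=0$.

The characteristic polynomial of $M$ is $(x-1)(x^2+x/2+1)$. Its nonreal roots are not roots of unity, because their sum $-1/2$ is not an algebraic integer. The sixth powers of the three roots are therefore distinct, and $M^6$ has the same eigenvectors as $M$.

Finally, $M(a,b,0)=x(a,b,0)$ requires $b=a/2$, $xa=a/2$, and $xb=a$. These force $a=b=0$. □

For small $\varepsilon$, the map $F_\varepsilon(\cdot,\nu)$ thus contracts some fixed norm by a fixed factor $\theta<1$. Its fixed point $z_\varepsilon(\nu)$ is linear in $\nu$ and smooth in $\varepsilon$.

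### The periodic orbit

At the fixed point, eliminating $b$ and $c$ from (S8) gives

$$2\tau_{k+2}-\tau_{k+1}+\tau_k-2\tau_{k-1}=j_k-t_k(\tau_k+\tau_{k+1}).\tag{S10}$$

For $\varepsilon=0$, the solution of (S9) and (S10) is $s=s'=0$ and

$$\tau_0=\tau_5=N_B+\frac{\lambda N_A}{2},\qquad \tau_1=\tau_4=\tau_0+\frac{(1-\lambda)N_B}{3},\qquad \tau_2=\tau_3=\tau_0-\frac{(1-\lambda)N_B}{3}.$$

We will see that the algorithm's norms grow nearly in the ratio $4:3:6$. At $\nu=(4,3,6)$,

$$(\tau_0,\dots,\tau_5)=(3+2\lambda,\ 4+\lambda,\ 2+3\lambda,\ 2+3\lambda,\ 4+\lambda,\ 3+2\lambda).\tag{S11}$$

Now let $\varepsilon>0$, with the same $\nu$. Up to $O(\varepsilon^2)$, the six terms $-t_k(\tau_k+\tau_{k+1})$ are

$$\varepsilon\,(14+6\lambda,\ -12-8\lambda,\ 12+18\lambda,\ -12-8\lambda,\ 14+6\lambda,\ -18-12\lambda).$$

The left sides of (S10) sum to zero, so $s=2\varepsilon+O(\varepsilon^2)$. Adding the equations for $k=1,2,3,5$ with weights $2,6,2,5$ gives

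$$9(\tau_5-\tau_0)=(16\lambda-66)\varepsilon+O(\varepsilon^2).$$

By (S9), $s-s'=3(\tau_0-\tau_5)-2\varepsilon(\tau_0+\tau_5-\lambda N_A)$. Hence

$$s=2\varepsilon+O(\varepsilon^2),\qquad s'=-\left(8-\frac{16\lambda}{3}\right)\varepsilon+O(\varepsilon^2).\tag{S12}$$

These have the required signs. The leading coefficients are continuous in $\nu$, so the signs persist for $\nu$ in a fixed neighborhood of $(4,3,6)$.

### Checking the pattern

The remaining conditions are strict inequalities. By continuity, it suffices to check them at $\varepsilon=0$ and $\nu=(4,3,6)$.

*Switches do not overlap.* Subtracting the halves of the two adjacent switches from $\tau_k$ leaves waits of lengths

$$3-3\lambda,\quad4-4\lambda,\quad2-\tfrac32\lambda,\quad2-\tfrac32\lambda,\quad4-4\lambda,\quad3-3\lambda.$$

All are positive.

*The chaser's tying throw stays unused.* Switches 0 and 4 are covered by (S12), including the brief use of Paper already accounted for. In the other switches, $d_{\rm tie}-(d_{\rm old}+d_{\rm new})/2$ is constant and equals $2\tau_{k-1}-\tau_k$.

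For $k=2$, this constant is $6-\lambda>\lambda N_A$. Gaps are nonnegative, so $R(A,0)<0$.

For $k=1,3,5$, the constants are $2+3\lambda$, $2+3\lambda$, and $5$. Each exceeds $5\lambda$, and hence exceeds $\lambda N_Q/\sqrt2$. Also $(d_{\rm old}+d_{\rm new})/2\ge\lambda N_Q(1-1/\sqrt2)$. Thus $d_{\rm tie}>\lambda N_Q$, and the tying throw has negative regret.

During a wait, the regrets of the actions that depart from the chaser's throw are increasing. They are nonpositive at its end, so they are negative earlier.

*The leader stays pure.* The regrets of the actions that depart from the leader's throw decrease during the wait. During the switch they are convex in time, because their derivatives increase with the probability of the chaser's new throw. In phase 5, the derivative of $R(A,*)$ also increases with $\sigma(B,2)$, which is nondecreasing. These regrets are negative at the start of the switch. By the preceding paragraph they are also negative at its end, when the leader becomes the chaser. They are therefore negative throughout.

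We can now define the trap. Fix a small compact convex neighborhood of $(4,3,6)$ in the plane $N_B=3$, and then take $\varepsilon$ small. At the end of switch 0, every infoset is pure and $R(A,0)=0$, so the regrets are determined by $(z,\nu)$. Let $\mathcal S$ consist of these states with $\nu$ in the chosen neighborhood and

$$\|z-z_\varepsilon(\nu)\|\le\varepsilon^{3/2}.$$

This tolerance preserves the signs in (S12). Every path from $\mathcal S$ therefore follows the pattern and returns with

$$\|z-z_\varepsilon(\nu)\|\le\theta\varepsilon^{3/2}+O(\varepsilon^2)\le\tfrac{1+\theta}{2}\,\varepsilon^{3/2}.\tag{S13}$$

Call the passage of an infoset from one pure action to another a *sweep*. Along these paths a regret vanishes only at the start or end of a sweep, and there its $r$ is nonzero.

### Returning to the algorithm

Fix such an $\varepsilon$, and put $\kappa=\frac12\int_0^{\pi/2}(\cos\varphi+\sin\varphi)^{-1}d\varphi$.

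**Lemma 3.** *Suppose that pruning has begun and that the regrets are within $O(1)$ of $n$ times a point of $\mathcal S$. Uniformly as $n\to\infty$, the following hold with probability $1-\exp(-\Omega(n^{1/3}))$.*

*(i) After dividing regrets by $n$ and iterations by $n/(\lambda(1-\varepsilon))$, the algorithm follows the path of (S6) within $o(1)$ for one cycle.*

*(ii) During this cycle, $\nu$ grows by $\kappa(4,3,6)+O(\varepsilon)+o(1)$.*

*Proof.* A cycle takes $O(n)$ iterations. By Azuma's inequality, with the stated probability the martingale parts of the regrets and squared norms stay below $n^{2/3}$. We work on this event.

The rescaled paths have uniformly bounded speed. By (S1), every subsequential limit satisfies $\dot R=wr/\lambda$ with $w\in[\lambda,1]$, and satisfies (S6) wherever no regret is zero. The norms are bounded below, so $r$ is Lipschitz, and the limit is unique between zero crossings. At a crossing, $r\ne0$ forces the regret to leave zero at once on the prescribed side. Every limit is thus the path constructed above. Compactness of $\mathcal S$ gives (i).

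We end the algorithm's cycle at the first iteration with $R(A,0)\le0$ after the midpoint of the limiting path's wait in phase 0. The crossing has nonzero speed, so this stopping time converges to the return time after rescaling.

For (ii), a norm is constant while its infoset stays pure. During a sweep, write the two positive regrets as $N(\cos\varphi,\sin\varphi)$, and let $v$ be the difference of the two sampled values. By (S2), an update adds $v^2/(\cos\varphi+\sin\varphi)^2$ to $N^2$. It moves the difference of the two regrets by $v$, and that difference has differential $N(\cos\varphi+\sin\varphi)\,d\varphi$ to leading order. Integrating, a sweep with constant $v$ adds $\kappa v+o(1)$ to $N$. The $o(n)$ iterations near its ends add $o(1)$. Side bets, and $O(\varepsilon)$ variations in $v$, add $O(\varepsilon)$.

Up to $O(\varepsilon)$, infoset $A$ has two sweeps per cycle with $v=2$, and $Q$ has three. Infoset $B$ has one with $v=2$ and one with $v=1$, because Scissors earns one more than Paper against both Paper and Scissors. This proves (ii). □

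For small $\varepsilon$ and large $n$, the increment in (ii) lies in the convex cone generated by the chosen neighborhood. So $\nu$ stays in that cone. Rescale after each cycle by the new value of $n=N_B/3$. The center $z_\varepsilon$ moves by only $O(1/n)$, so (S13) and (i) show that the hypothesis of Lemma 3 holds again.

The value of $n$ grows by at least a positive constant per cycle. The failure probabilities therefore sum to less than $1/2$ if the initial $n$ is large. With probability at least $1/2$, the algorithm then follows the cycle forever.

### Entering the cycle

It remains to reach, from zero regrets, a state within $O(1)$ of $n$ times a point of $\mathcal S$. Any finite sequence of side bets in which every action is explored has positive probability. In such a sequence we may pay $\pm1$ to any one throw of the traverser. We may also leave her regrets unchanged, using a side bet on the opponent with the same opposing throw sampled in every branch.

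These moves can sweep an infoset back and forth between two actions. A sweep that ends at norm $N$ changes $R_+$ in at most $2N+2$ updates and moves it a distance of at least $N$. By (S2) and Cauchy–Schwarz, it adds $\Theta(N)$ to $N^2$. We can therefore reach any large norm within $O(1)$, ending on either action. At a pure infoset, each negative regret can then be adjusted separately in unit steps.

Do this at $Q$, using bets against the third throw to keep its regret negative. Do it at $B$, using bets against Rock to keep $A$ pure and its norm bounded. Finally do it at $A$ using bets on Rock, which leave $B$ unchanged. Then idle until $T_0$ has passed. This reaches the required state with positive probability.

### The output

Suppose that the algorithm follows the cycle forever. By Table S1 and (S11), P2's average strategy over a cycle is within $O(\varepsilon)+o(1)$ of

$$\frac{(\tau_2+\tau_3,\ \tau_0+\tau_1,\ \tau_4+\tau_5)}{\sum_k\tau_k}=\frac{(4+6\lambda,\ 7+3\lambda,\ 7+3\lambda)}{18+12\lambda}.$$

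The $m$th cycle lasts $\Theta(m)$ iterations. The initial segment and the last incomplete cycle therefore have vanishing weight in the overall average. By the strong law for bounded martingale differences, the normalized counts almost surely have the same limit points as that average.

The value of $\Gamma_\varepsilon$ to P1 is at most zero, since P2 can play uniformly. Against P2's output, Scissors earns at least

$$\frac{(7+3\lambda)-(4+6\lambda)}{18+12\lambda}-O(\varepsilon)-o(1)=\frac{1-\lambda}{6+4\lambda}-O(\varepsilon)-o(1).$$

Taking $\varepsilon$ small in terms of $\eta$ completes the proof. □
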